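\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\pmax}{p_{\max}}

\title{\textbf{Sharp concentration of aggregated adjacency and Laplacian matrices for lazy network-valued processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
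\maketitle

\begin{abstract}
Spectral methods for network time series rely on the concentration of the summed adjacency matrix and of its normalized Laplacian. For the lazy inhomogeneous Erd\H{o}s--R\'enyi process, Chatterjee, Chatterjee, Mukherjee, Nath and Bhattacharyya proved bounds that carry a factor $\sqrt{\log n}$ and require aggregated degrees of order at least $(\log n)^3$. We replace this factor in the leading term by the optimal constant $2$, for both matrices, and we determine how that term depends on the laziness. The degree condition disappears for the adjacency matrix and falls to the necessary order $\log n$ for the Laplacian. Lower bounds show that our remainder terms have the right order. We then obtain the same rates, up to constants, when the edges interact under a Dobrushin-type condition. Community and changepoint estimation serve as applications.
\end{abstract}

\section{Introduction}\label{sec:intro}

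When a network is observed repeatedly, a single snapshot may be too sparse to reveal its structure, and it is natural to add the snapshots before applying a spectral method. The gain depends on how quickly the network forgets its past. \citet{CCMNB} introduced the following model to study this question.

\begin{definition}[Lazy IER process]\label{def:lazy}
Let $P=(p_{ij})\in[0,1]^{n\times n}$ be symmetric, $\alpha\in[0,1)$ and $T\ge1$. Symmetric matrices $A^{(1)},\dots,A^{(T)}$ form a \emph{lazy inhomogeneous Erd\H{o}s--R\'enyi (IER) process} if the sequences $(A^{(t)}_{ij})_t$, $i\le j$, are independent and evolve as follows. The first term is drawn from $\mathrm{Bernoulli}(p_{ij})$. Each later term repeats its predecessor with probability $\alpha$, and is otherwise a fresh draw from the same law.
\end{definition}

Put $A=(a_{ij})=\sum_{t=1}^TA^{(t)}$, $D=\diag(A\one)$, $\bar A=\E A$, $\bar D=\E D$, and
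\[
\cL=I-D^{-1/2}AD^{-1/2},\qquad \bar\cL=I-\bar D^{-1/2}\bar A\bar D^{-1/2}.
\]
Let $\dmax$ and $\dmin$ be the largest and smallest of the numbers $d_i=\sum_jp_{ij}$, and let $\pmax=\max_{i,j}p_{ij}$. The main theorem of \citet{CCMNB} states that, with high probability,
\begin{equation}\label{eq:old}
\|A-\bar A\|\le C_1(\alpha)\sqrt{T\dmax\log n},\qquad
\|\cL-\bar\cL\|\le C_2(\alpha)\sqrt{\frac{\log n}{T\dmin}},
\end{equation}
provided that $T\dmax$, respectively $T\dmin$, exceeds $C(\log n)^3$. All matrix norms are operator norms.

Our bounds are expressed through the \emph{correlation time} and the \emph{effective number of snapshots},
\[
\tau=\frac1T\sum_{s,t=1}^T\alpha^{|s-t|}\le\min\Big\{T,\frac{1+\alpha}{1-\alpha}\Big\},\qquad N=\frac T\tau .
\]
Here is an asymptotic form of the main result. Theorem~\ref{thm:main} is the full statement.

\begin{theorem}\label{thm:sketch}
Consider lazy IER processes with $n\to\infty$, where $T$, $\alpha$ and $P$ may depend on $n$. If $\dmax\gg\pmax\log n+(\log n)^2/N$, then with high probability
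\[
\|A-\bar A\|\le(2+o(1))\sqrt{T\tau\dmax}.
\]
If $\dmin\gg\pmax\log n+(\log n)^2/N$, then with high probability
\[
\|\cL-\bar\cL\|\le(2+o(1))\sqrt{\frac{\tau}{T\dmin}}.
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} also gives \eqref{eq:old} with $C_1=C_2=C/\sqrt{1-\alpha}$ as soon as $(1-\alpha)T\dmax$, respectively $(1-\alpha)T\dmin$, exceeds $C\log n$. Below this order the Laplacian may be undefined.
\end{remark}

\begin{remark}
The scale $(\log n)^2$ is a true threshold, caused by edges that stay present for a long time. Fix $\alpha\in(0,1)$, let $T\ge\log n$, and let all $p_{ij}$ with $i\ne j$ equal $p=o(1)$, with no loops. Write $d=(n-1)p$. By Theorems~\ref{thm:main} and~\ref{thm:lower}, both inequalities of Theorem~\ref{thm:sketch} are asymptotic equalities if $Td\gg(\log n)^2$. If $\log n\ll Td\ll(\log n)^2$, the two norms have the larger orders $\log n$ and $\log n/(Td)$.
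\end{remark}

\subsection{Related works}

For a single graph, \eqref{eq:old} goes back to \citet{Oliveira}. \citet{LuPeng} obtained the constant $2$ for the adjacency matrix when $\dmax\gg(\log n)^4$. This was extended to $\dmax\gg\log n$ by \citet{LvHY}, building on \citet{BvH}; see also \citet{BBK}. Less is known about the Laplacian. The constant of \citet{LuPeng} grows with the number of non-negligible eigenvalues of $I-\bar\cL$, and the bound of \citet{DLS} involves a power of $n\pmax/\dmin$. We have not found the constant $2$ for a general $P$ in the literature, even when $T=1$.

In Definition~\ref{def:lazy} the entries of $A$ are independent, so the bound of \citet{LvHY} applies after truncation. Its remainder is $\sqrt{\log n}$ times the truncation level. For a long sparse series with fixed $\alpha$, that level is of order $\log n$, and one again needs $T\dmax\gg(\log n)^3$. The two-sided estimates of \citet{Meller} have constants that depend on the ratios of the moments of the entries, and these ratios are unbounded for sparse networks.

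The matrix inequalities for Markov chains of \citet{NSW} and \citet{Zanetti} keep a logarithmic factor in the leading term. \citet{VWS}, extending \citet{BrvH}, obtain sharp leading terms for $\psi$-mixing chains. In our setting their remainder is at least of order $(T\dmax)^{1/3}(\log n)^{2/3}$, which for fixed $\alpha$ is negligible only if $T\dmax\gg(\log n)^4$. Autoregressive networks with dependent edges are studied by \citet{Chang}. For Hawkes models of networks, \citet{Zhao} bound the norm of the count matrix by Gaussian approximation.

\subsection{Our contributions}

\begin{enumerate}
\item[(a)] We prove non-asymptotic bounds with leading constant $2$ (Theorem~\ref{thm:main}). The adjacency bound adapts the moment comparison of \citet{BvH} and \citet{LvHY} to entries with exponential tails. The Laplacian needs a further idea, because the fluctuations of the degrees contribute a term of the same order as the main one. We orient the edges, condition on what leaves each vertex, and show by convex ordering that this term does not raise the leading constant.
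\item[(b)] We show that the constant, the remainder and the degree condition are optimal (Theorem~\ref{thm:lower}).
\item[(c)] We drop the assumption that different edges evolve independently (Theorem~\ref{thm:inter}). The tool is a convex comparison of $A-\bar A$ with a Gaussian matrix whose variances are random and sub-Poissonian. Its starting points are classical: the influence matrix of \citet{Dobrushin}, the control of martingale increments by coupling \citep{CCKR}, and symmetrization with a tangent sequence \citep{KW}. The additional step is to symmetrize only a small random fraction of the updates, so that the remaining ones keep a dominating process sparse.
\end{enumerate}

\section{Main results}\label{sec:main}

Throughout, $n\ge2$ and $\delta\in(0,1/2)$, and we put
\[
\ell=\log(n/\delta),\qquad p_*=\pmax\wedge\dmin,\qquad
\theta=\pmax+\frac\ell N,\qquad \theta_*=p_*+\frac\ell N .
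\]
Constants $C,c>0$ may change from line to line. They are absolute unless a dependence is indicated. Every upper bound on $\|\cL-\bar\cL\|$ includes the assertion that $D$ is invertible.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there is $C_\eps$ such that every lazy IER process satisfies the following.
\begin{enumerate}
\item[(A)] With probability at least $1-\delta$,
\[
\|A-\bar A\|\le\sqrt{T\tau}\,\Big\{(2+\eps)\sqrt{\dmax}+C_\eps\sqrt{(\theta\wedge1)\ell}\Big\}.
\]
\item[(B)] If $N\dmin\ge C_\eps\ell$, then with probability at least $1-\delta$,
\[
\|\cL-\bar\cL\|\le\frac{1}{\sqrt N\,\dmin}
\min\Big\{(2+\eps)\sqrt{\dmin}+C_\eps\sqrt{\theta_*\ell},\ \ C\big(\sqrt{\dmin}+\sqrt\ell\big)\Big\}.
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:sketch} follows on taking $\delta=1/n$. To recover \eqref{eq:old}, note that $N\dmax\ge\ell$ implies $\theta\le2\dmax$, and that $N\dmin\ge\ell$ implies $\theta_*\le2\dmin$. The next theorem gives matching lower bounds.

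\begin{theorem}\label{thm:lower}
Let $P$ be $p$ times the adjacency matrix of a simple $m$-regular graph on $n$ vertices, where $0<p\le1/2$, and put $d=mp$. Let $n\to\infty$, with all parameters allowed to depend on $n$. Let $\mathcal R$ denote either $\|A-\bar A\|/\sqrt{T\tau}$ or $\sqrt N\,d\,\|\cL-\bar\cL\|$. The following hold with high probability.
\begin{enumerate}
\item[(a)] If $m\to\infty$ and $Nd\gg\log n$, then $\mathcal R\ge(2-o(1))\sqrt{(1-p)d}$.
\item[(b)] If in addition $\alpha\ge\alpha_0$ for a fixed $\alpha_0>0$, then
\[
\mathcal R\ge c_{\alpha_0}\sqrt{\min\{1,\,p+(\log n)/N\}\log n}.
\]
\item[(c)] If $Nd\le(\log n)/7$, then $D$ is singular.
\end{enumerate}
\end{theorem}

Under the assumptions of (b), the two theorems determine both norms up to constant factors, whatever the length of the series.

We next allow the law of a fresh draw to depend on the current network. Let $\cE$ be the set of pairs $\{i,j\}$ with $i\le j$, and identify symmetric matrices with vectors in $\mathbb R^{\cE}$. In particular, $P$ becomes a vector $\mathbf p$. Inequalities and absolute values of vectors are coordinatewise.

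\begin{definition}[Interacting lazy process]\label{def:inter}
The process starts at some time $t_0\le1$ with independent edges satisfying $\P(A^{(t_0)}_e=1)\le p_e$. For $t>t_0$, the edges are conditionally independent given the past, and
\[
\P\big(A^{(t)}_e=1\mid\text{past}\big)=\alpha A^{(t-1)}_e+(1-\alpha)\,\pi^{(t)}_e\big(A^{(t-1)}\big),
\]
where $\pi^{(t)}:\{0,1\}^{\cE}\to[0,1]^{\cE}$. The process has \emph{baseline} $P$ and \emph{interaction} $\rho\in[0,1)$ if there is a nonnegative $\cE\times\cE$ matrix $\Gamma$ such that, for all $t,x,y$,
\[
\pi^{(t)}(0)\le\mathbf p,\qquad|\pi^{(t)}(x)-\pi^{(t)}(y)|\le\Gamma|x-y|,\qquad
\Gamma^\top\one\le\rho\one,\qquad\Gamma\mathbf p\le\rho\mathbf p .
\]
\end{definition}

The lazy IER process is a special case with $\Gamma=0$. Here are two examples with interaction $\rho$, both of which may be arbitrarily sparse.
\begin{itemize}
\item \emph{Contagion.} Take $p_e\equiv p$ and any regular graph with vertex set $\cE$. Let $\pi_e(x)=1\wedge(p+\rho\bar x_e)$, where $\bar x_e$ is the average of $x$ over the neighbours of $e$. Then $\Gamma$ is $\rho$ times a doubly stochastic matrix.
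\item \emph{Degree-driven attachment.} For any $P$ with zero diagonal, let $\pi_{ij}(x)=p_{ij}f(\deg_i(x)/d_i,\deg_j(x)/d_j)$, where $f$ is symmetric, takes values in $[0,1]$, and is $(\rho/2)$-Lipschitz in each variable. Then $\Gamma_{ee'}=\frac\rho2p_e\sum_{i\in e\cap e'}1/d_i$ is admissible.
\end{itemize}
We still aggregate over $t=1,\dots,T$ and write $\bar A=\E A$. The quantities $d_i,\theta,\theta_*$ are computed from the baseline.

\begin{theorem}\label{thm:inter}
Consider a process with baseline $P$ and interaction $\rho<1$.
\begin{enumerate}
\item[(A)] With probability at least $1-\delta$,
\[
\|A-\bar A\|\le C_\rho\sqrt{T\tau}\,\big(\sqrt{\dmax}+\sqrt{\theta\ell}\big).
\]
\item[(B)] Suppose that $\bar D_{ii}\ge\kappa Td_i$ for all $i$, where $\kappa>0$, and that $N\dmin\ge C_{\rho,\kappa}\ell$. Then with probability at least $1-\delta$,
\[
\|\cL-\bar\cL\|\le C_{\rho,\kappa}\frac{\sqrt{\dmin}+\sqrt{\theta_*\ell}}{\sqrt N\,\dmin}.
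\]
\end{enumerate}
\end{theorem}

\begin{remark}
Two sharp constants are not determined here. One is the leading constant under interaction. The other concerns the Laplacian of a short series: if $N\ll\log n$ and $\log n\ll\dmin\lesssim(\log n)^2/N$, then Theorem~\ref{thm:main}(B) gives the right order $(N\dmin)^{-1/2}$, but not the constant $2$.
\end{remark}

\subsection{Two applications}

\subsubsection{Community estimation}

Consider a lazy IER process with $P=ZBZ^\top$ of rank $K$, where $Z\in\{0,1\}^{n\times K}$ is a membership matrix. Apply $k$-means, with a fixed approximation ratio, to the $K$ eigenvectors of $A$ or of $I-\cL$ whose eigenvalues are largest in modulus. Let $\mathrm{ME}_{\mathrm{Adj}}$ and $\mathrm{ME}_{\mathrm{Lap}}$ be the resulting fractions of misclassified vertices. Let $\gamma_{\mathrm{Adj}}$ and $\gamma_{\mathrm{Lap}}$ be the smallest nonzero singular values of $P$ and $I-\bar\cL$.

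\begin{theorem}\label{thm:comm}
Each of the following holds with probability at least $1-\delta$, the second provided that $N\dmin\ge C\ell$:
\[
\mathrm{ME}_{\mathrm{Adj}}\le\frac{CK\{\dmax+(\theta\wedge1)\ell\}}{N\gamma_{\mathrm{Adj}}^2},\qquad
\mathrm{ME}_{\mathrm{Lap}}\le\frac{CK\{\dmin+(\theta_*\wedge1)\ell\}}{N\dmin^2\gamma_{\mathrm{Lap}}^2}.
\]
Here $C$ depends only on the approximation ratio.
\end{theorem}

Under the hypotheses of Theorem~\ref{thm:sketch}, these bounds are smaller than those of \citet[Theorem 2.2]{CCMNB} by a factor of order $\log n$.

\subsubsection{Changepoint estimation}

Suppose that the draws in Definition~\ref{def:lazy} use a matrix $P_0$ up to time $t_*\in\{1,\dots,T-1\}$ and a different matrix $P_1$ afterwards. Let $\hat t$ maximize the CUSUM statistic $\|\sum_{s=1}^tA^{(s)}-\frac tTA\|$ over $1\le t<T$. Compute $\dmax$ and $\theta$ from the entrywise maximum of $P_0$ and $P_1$.

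\begin{theorem}\label{thm:cp}
With probability at least $1-T\delta$,
\[
|\hat t-t_*|\le\frac{CT}{\min\{t_*,T-t_*\}}
\bigg(\frac{\sqrt{T\tau}\,(\sqrt{\dmax}+\sqrt{\theta\ell})}{\|P_0-P_1\|}+\tau\bigg).
\]
\end{theorem}

This requires no degree condition and no trimming of the search interval.

\section{Proofs}\label{sec:proofs}

Write $\beta=1-\alpha$, $N_0=1+\beta(T-1)$ and $\tau_0=T\wedge\beta^{-1}$. For a random matrix or scalar, put $\|X\|_{L_r}=(\E\|X\|^r)^{1/r}$. By Markov's inequality, $\|X\|\le\delta^{-1/r}\|X\|_{L_r}$ with probability at least $1-\delta$. Dividing $\delta$ by a constant changes $\ell$ by a bounded factor, so we intersect boundedly many such events without comment.

If $Z_1,\dots,Z_k\ge0$ satisfy $\E e^{\lambda(Z_i-a)}\le1$ for some $\lambda>0$, then
\begin{equation}\label{eq:max}
\|\max\nolimits_iZ_i\|_{L_q}\le a+(\log k+q)/\lambda\qquad(q\in\mathbb N).
\end{equation}
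Indeed, by a union bound, $\lambda(\max_iZ_i-a)-\log k$ is stochastically smaller than a standard exponential variable.

We write $X\cx Y$ if $\E\phi(X)\le\E\phi(Y)$ for all convex $\phi$. This order is preserved by linear maps, by mixtures, and by forming vectors or sums of independent terms. By Jensen's inequality, $\E[Y\mid\mathcal F]\cx Y$, and $uY\cx Y$ for centered $Y$ and $u\in[0,1]$. Centered Gaussian vectors are ordered as their covariances are.

A centered variable $X$ has \emph{type} $(w,b)$ if $\E X^2\le w$ and $\log\E e^{\lambda X}\le w\lambda^2$ whenever $b|\lambda|\le1$. Let $\mathrm{CP}(\nu)$ denote the sum of the points of a Poisson process with finite intensity $\nu$ on $(0,\infty)$. Its cumulants are the moments of $\nu$, and $k^{k-2}/k!\le e^{k-2}/2$ for $k\ge2$. Hence
\begin{equation}\label{eq:cp}
\int x^k\,d\nu\le w(bk)^{k-2}\ \text{ for all }k\ge2
\quad\Longrightarrow\quad
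\mathrm{CP}(\nu)-\E\,\mathrm{CP}(\nu)\text{ has type }(w,2eb).
\end{equation}

For the Laplacian we use $\omega_i=\sqrt{\dmin/d_i}\le1$ and $\Omega=\diag(\omega_i)$. These weights satisfy
\begin{equation}\label{eq:weights}
\sum_j\omega_i^2\omega_j^2p_{ij}\le\dmin,\qquad\omega_i^2\omega_j^2p_{ij}\le p_*.
\end{equation}
Put $\Delta=\bar D^{-1}(D-\bar D)$ and $\bar M=I-\bar\cL$. Finally, let $E_{ij}=\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top$, also when $i=j$, and define
\[
\mu_i(j)=\frac{p_{ij}}{d_i},\qquad\bar E_i=\sum_j\mu_i(j)E_{ij},\qquad
\Psi(X)=X-\frac12\sum_i(X\one)_i\bar E_i .
\]

We state five lemmas, deduce Theorems~\ref{thm:main}, \ref{thm:lower} and~\ref{thm:inter} from them, and then prove the lemmas.

\begin{lemma}\label{lem:entry}
Let $G$ satisfy $\P(G>k)=\alpha^k$ for integers $k\ge0$ and take positive integer values. Let $\nu=\mathrm{Law}(G\wedge T)+\beta\sum_{k=1}^{T-1}\mathrm{Law}(G\wedge k)$.
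\begin{enumerate}
\item[(a)] We have $\int x\,d\nu=T$, $\int x^2\,d\nu=T\tau$, and $\int x^k\,d\nu\le T\tau(Ck\tau)^{k-2}$ for $k\ge2$.
\item[(b)] We have $\beta T\le2N$, $1\le N\le N_0\le3N$, and $\tau/2\le\tau_0\le2\tau$.
\item[(c)] In a lazy IER process, $a_{ij}\cx\mathrm{CP}(p_{ij}\nu)$, and $a_{ij}-\bar a_{ij}$ has type $(T\tau p_{ij},C\tau)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:norm}
A variable $X$ of type $(w,b)$ satisfies
\begin{equation}\label{eq:mom}
\E|X|^k\le w\big\{C(\sqrt{wk}+bk)\big\}^{k-2}\qquad(k=2,3,\dots).
\end{equation}
If $X$ is a symmetric $n\times n$ matrix whose entries $X_{ij}$, $i\le j$, are independent and of types $(w_{ij},b)$, then for $\eps\in(0,1)$ and $q\in\mathbb N$,
\[
\|X\|_{L_{2q}}\le n^{1/(2q)}\big\{(2+\eps)\sigma+C_\eps s\sqrt q\big\},
\]
where $\sigma^2=\max_i\sum_jw_{ij}$ and $s^2=\max_{i,j}w_{ij}+b^2q$. If all $|X_{ij}|\le b'$, one may instead take $s^2=\max_{i,j}w_{ij}+bb'$.
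\end{lemma}

\begin{lemma}\label{lem:linear}
Consider a lazy IER process. Let $\eps\in(0,1/2)$, let $q\ge\log n$ be an integer, and suppose that $N\dmin\ge\eps^{-7}q$. Then
\[
\|\Omega\Psi(A)\Omega\|_{L_{2q}}\le n^{1/(2q)}
\Big\{(2+C\eps)\sqrt{T\tau\dmin}+C_\eps\big(\sqrt{T\tau p_*q}+\tau q\big)\Big\}.
\]
\end{lemma}

\begin{lemma}\label{lem:gauss}
For a process with baseline $P$ and interaction $\rho$, there is a random vector $V\in[0,\infty)^{\cE}$ such that
\[
A-\bar A\cx\tau\big(\sqrt{V_e}\,g_e\big)_{e\in\cE},
\]
where the $g_e$ are independent standard Gaussian variables, independent of $V$, and
\[
\log\E e^{\lambda\cdot V}\le C_\rho N\,\lambda\cdot\mathbf p\qquad\text{for all }\lambda\in[0,1/C_\rho]^{\cE}.
\]
\end{lemma}

Together with \eqref{eq:max}, this shows that for any family of at most $n^2$ vectors $\lambda\in[0,b]^{\cE}$ with $\lambda\cdot\mathbf p\le a$,
\begin{equation}\label{eq:V}
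\|\max\nolimits_\lambda\lambda\cdot V\|_{L_{\lceil\ell\rceil}}\le C_\rho(Na+b\ell).
\end{equation}

\begin{lemma}\label{lem:deg}
Consider a process with baseline $P$ and interaction $\rho$, such that $\bar D_{ii}\ge\kappa Td_i$ for all $i$ and $N\dmin\ge\ell$. With probability at least $1-\delta$,
\[
\|\Delta\|\le C_{\rho,\kappa}\sqrt{\frac\ell{N\dmin}},\qquad
\|\Delta\bar M\|\le C_{\rho,\kappa}\frac{\sqrt{\dmin}+\sqrt{p_*\ell}}{\sqrt N\,\dmin}.
\]
\end{lemma}

Lemma~\ref{lem:deg} applies to the lazy IER process with $\rho=0$ and $\kappa=1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(A)]
Apply Lemma~\ref{lem:norm} to $A-\bar A$ with $w_{ij}=T\tau p_{ij}$, $b=C\tau$, $b'=T$ and $q=\lceil\ell/\eps\rceil$. Then $\sigma^2=T\tau\dmax$. Since $\tau^2=T\tau/N$, the better of the two choices of $s$ satisfies $s^2\le C_\eps T\tau(\theta\wedge1)$. Now use Markov's inequality and $(n/\delta)^{1/(2q)}\le e^{\eps/2}$, and replace $\eps$ by a small multiple of itself.
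\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(B)]
Let $\tilde X=\bar D^{-1/2}(A-\bar A)\bar D^{-1/2}$ and $S=(I+\Delta)^{1/2}=I+\Theta$. Since $D=\bar DS^2$,
\begin{equation}\label{eq:identity}
S(\bar\cL-\cL)S=\tilde X-(S\bar MS-\bar M)
\end{equation}
whenever $\|\Delta\|<1$. From $\Theta=(\Delta-\Theta^2)/2$ we get
\[
S\bar MS-\bar M=\tfrac12(\Delta\bar M+\bar M\Delta)-\tfrac12(\Theta^2\bar M+\bar M\Theta^2)+\Theta\bar M\Theta .
\]
As $|\Theta_{ii}|\le|\Delta_{ii}|$, it follows that
\begin{equation}\label{eq:fine}
\|\cL-\bar\cL\|\le\frac{\|\tilde X-\frac12(\Delta\bar M+\bar M\Delta)\|+2\|\Delta\|\,\|\Delta\bar M\|}{1-\|\Delta\|}.
\end{equation}
In particular,
\begin{equation}\label{eq:crude}
\|\cL-\bar\cL\|\le2\|\tilde X\|+4\|\Delta\bar M\|\qquad\text{if }\|\Delta\|\le1/2 .
\end{equation}
So far we have not used the model.

For a lazy IER process, $\bar A=TP$. Hence $\Psi(\bar A)=0$ and
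\[
\tilde X-\tfrac12(\Delta\bar M+\bar M\Delta)=\bar D^{-1/2}\Psi(A-\bar A)\bar D^{-1/2}=\frac{\Omega\Psi(A)\Omega}{T\dmin}.
\]
We may assume $\eps<1/2$. If the constant in the hypothesis is large enough, Lemma~\ref{lem:deg} gives $\|\Delta\|\le\eps$, and Lemma~\ref{lem:linear} applies with $q=\lceil\ell/\eps\rceil$. Inserting both lemmas into \eqref{eq:fine} yields the first bound in the minimum, with $C\eps$ in place of $\eps$, which suffices.

For the second bound, apply Lemma~\ref{lem:norm} to $\Omega(A-\bar A)\Omega=T\dmin\tilde X$ with $b'=T$ and $q=\lceil\ell\rceil$. By \eqref{eq:weights}, $\sigma^2\le T\tau\dmin$ and $s^2\le CT\tau$. Conclude with \eqref{eq:crude} and Lemma~\ref{lem:deg}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $X=A-\bar A$ and $X'=S\bar AS-\bar A$. In (a) and (b), Lemma~\ref{lem:deg} gives $\|\Delta\|\le C\sqrt{\log n/(Nd)}=o(1)$ with high probability. On this event, \eqref{eq:identity} shows that
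\[
\sqrt N\,d\,\|\cL-\bar\cL\|\ge(1-o(1))\|X-X'\|/\sqrt{T\tau}.
\]
It therefore suffices to bound $\|X\|$ and $\|X-X'\|$ from below. Since $S_{ii}S_{jj}$ lies between $1+\Delta_{ii}$ and $1+\Delta_{jj}$,
\begin{equation}\label{eq:Xprime}
|X'_{ij}|\le Tp_{ij}\max\{|\Delta_{ii}|,|\Delta_{jj}|\}.
\end{equation}

\medskip\noindent\textbf{(a).}
We use the semicircle law in the following form \citep{Chin}. Suppose that symmetric matrices $W$ have independent centered entries on and above the diagonal, that the variances in each row sum to $1$, and that $n^{-1}\sum_{i,j}\E W_{ij}^4\to0$, which implies Lindeberg's condition. Then their empirical spectral distributions converge in probability to the semicircle law on $[-2,2]$.

The nonzero entries of $X$ have variance $T\tau p(1-p)$. By \eqref{eq:mom}, the matrix $W=X/\sqrt{T\tau d(1-p)}$ satisfies $n^{-1}\sum_{i,j}\E W_{ij}^4\le C/m+C/(Nd)\to0$. Moreover, $\E\Delta_{ii}^2\le1/(Nd)$, so \eqref{eq:Xprime} gives
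\[
n^{-1}\sum_{i,j}\E(X'_{ij})^2\le2T\tau p=o(T\tau d).
\]
By the Hoffman--Wielandt inequality, $X-X'$ has the same limiting spectral distribution under the same scaling. This proves (a).

\medskip\noindent\textbf{(b).}
Let $\ell_0=c_0\log n$, with $c_0=c_0(\alpha_0)$ small. Note that $\alpha\ge e^{-\beta/\alpha_0}$. Edges below are edges of the $m$-regular graph.

\emph{Case 1: $N\le\ell_0$.} Let $r=\lfloor\ell_0/N\rfloor$. Remove stars with $\lfloor m/2\rfloor$ edges greedily for as long as possible. This removes at least $nm/4$ edges, so it produces at least $n/2$ edge-disjoint stars. Since $mp/r\to\infty$, each star can be split into $r$ groups of at least $1/p$ edges. A group contains an edge that is present at all $T$ times with probability at least
\[
1-(1-p\alpha^{T-1})^{1/p}\ge\alpha^{T-1}/2\ge e^{-3N/\alpha_0}.
\]
All groups of a given star do so with probability at least $e^{-3\ell_0/\alpha_0}\ge n^{-1/2}$. The stars are independent, so with high probability some row of $X$ has $r$ entries equal to $T(1-p)$. By \eqref{eq:Xprime}, the corresponding entries of $X'$ are $o(T)$. Both norms are therefore at least $cT\sqrt r\ge c\sqrt{T\tau\ell_0}$.

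\emph{Case 2: $N>\ell_0$ and $Np\le\ell_0/4$.} Here we need a lower bound of order $\tau\log n$. Let $k=\lceil\tau\ell_0/2\rceil\le\lceil T/2\rceil$. A given edge is present at some time up to $T-k+1$ with probability
\[
1-(1-p)(1-\beta p)^{T-k}\ge1-e^{-Np/2}\ge\tfrac14\min\{1,Np\}.
\]
After its first appearance, it stays for $k-1$ more steps with probability at least $\alpha^{k-1}\ge e^{-\ell_0/\alpha_0}\ge n^{-1/2}$. There are $nm/2$ independent edges, and $\sqrt n\min\{m,Nd\}\to\infty$. So with high probability some edge has $a_e\ge k\ge2Tp$. For this edge $X_e\ge k/2$ and $X'_e=o(k)$, as required.

\emph{Case 3: $N>\ell_0$ and $Np>\ell_0/4$.} Here we need a lower bound of order $\sqrt{T\tau p\log n}$. Let $r=\lfloor\ell_0/2\rfloor$ and fix an edge $e$. Its number of draws is $1+\mathrm{Bin}(T-1,\beta)$, with mean $N_0$, and for large $n$ it lies in $[N/2,4N]$ with probability at least $1/2$. Given $k$ draws of which $Z$ succeed, exchangeability shows that the conditional mean of $X_e$ is $(T/k)(Z-kp)$.

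All central moments of $\mathrm{Bernoulli}(p)$ are nonnegative, because $p\le1/2$. Keeping only the products of $r$ distinct squares, we get for $k\ge r$
\[
\E(Z-kp)^{2r}\ge\binom kr\frac{(2r)!}{2^r}\Big(\frac p2\Big)^r\ge\Big(\frac{kpr}{e^2}\Big)^r .
\]
By Jensen's inequality, $\E X_e^{2r}\ge(cT\tau pr)^r$. On the other hand, \eqref{eq:mom} and $r\le2Np$ give $\E X_e^{4r}\le(CT\tau pr)^{2r}$. The Paley--Zygmund inequality yields
\[
\P\big(|X_e|\ge c\sqrt{T\tau pr}\big)\ge e^{-Cr}\ge n^{-1/2}.
\]
With high probability this event occurs for some edge. By \eqref{eq:Xprime}, $|X'_e|\le C\sqrt{T\tau p(\log n)/m}$, which is negligible. This proves (b).

\medskip\noindent\textbf{(c).}
An edge never appears with probability $u=(1-p)(1-\beta p)^{T-1}\ge e^{-2pN_0}$. The number of isolated vertices thus has mean $nu^m\ge ne^{-6Nd}\to\infty$. Its variance is at most $nu^m+nmu^{2m}(u^{-1}-1)\le2nu^m$, by Bernoulli's inequality. Chebyshev's inequality completes the proof.
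\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inter}]
Let $q=\lceil\ell\rceil$. Given $V$, the entries of the Gaussian matrix in Lemma~\ref{lem:gauss} have types $(\tau^2V_{ij},0)$. Apply Lemma~\ref{lem:norm} conditionally, integrate over $V$, and use \eqref{eq:V}:
\begin{align*}
\|A-\bar A\|_{L_{2q}}
&\le C\tau\Big(\big\|\max_i\sum\nolimits_jV_{ij}\big\|_{L_q}^{1/2}+\sqrt q\,\big\|\max_eV_e\big\|_{L_q}^{1/2}\Big)\\
&\le C_\rho\tau\big(\sqrt{N\dmax}+\sqrt{N\pmax\ell}+\ell\big).
\end{align*}
This gives (A). By \eqref{eq:weights}, the same computation bounds $\Omega(A-\bar A)\Omega$, with $\dmin$ and $p_*$ in place of $\dmax$ and $\pmax$. Since $\|\tilde X\|\le\|\Omega(A-\bar A)\Omega\|/(\kappa T\dmin)$, part (B) follows from \eqref{eq:crude} and Lemma~\ref{lem:deg}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entry}]
We compare an edge with the Poisson autoregression of \citet{AlOsh}. A $\mathrm{Poisson}(p)$ number of particles is born at time $1$, and an independent $\mathrm{Poisson}(\beta p)$ number at each later time. Each particle survives each step with probability $\alpha$. Let $Z_t$ be the number alive at time $t$. Then $\sum_{t\le T}Z_t$ is the sum of the observed lifetimes, so it has law $\mathrm{CP}(p\nu)$.

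\medskip\noindent\textbf{(a) and (b).}
The expected number of particles alive at both times $s$ and $t$ is $p\alpha^{|s-t|}$. This gives the first two moments of $\nu$. The mass of $\nu$ is $N_0$, so Cauchy--Schwarz gives $T^2\le N_0T\tau$, that is, $N\le N_0$. From $\tau\le\min\{T,2/\beta\}$ we get $\tau\le2\tau_0$, $N\ge1$, $\beta T\le2N$ and $N_0\le3N$. Also $N_0\tau_0\le2T$, whence $\tau_0\le2\tau$. Finally, $\E G^k\le k!/\beta^k$, so $\E(G\wedge T)^k\le(k\tau_0)^k$. For $k\ge3$ this gives
\[
\int x^k\,d\nu\le3N(2k\tau)^k\le T\tau(Ck\tau)^{k-2}.
\]

\noindent\textbf{(c).}
Take $p=p_{ij}$ and a convex function $\phi$. For every $y$ and $t$, the function
\[
f(z)=\E[\phi(y+Z_t+\dots+Z_T)\mid Z_t=z]
\]
is convex on the nonnegative integers. Indeed, the $z$ particles contribute i.i.d.\ nonnegative lifetimes, and $\phi(x+u+v)-\phi(x+u)-\phi(x+v)+\phi(x)\ge0$ for $u,v\ge0$. Thus $f(z)\ge f(0)+z(f(1)-f(0))$. Among laws on the nonnegative integers with a given mean in $[0,1]$, the Bernoulli law therefore minimizes the mean of $f$.

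From a state $x\in\{0,1\}$, the lazy transition and the particle transition both have mean $\alpha x+\beta p$, and the two initial laws both have mean $p$. Consider the chain that is lazy up to time $t$ and follows the particle rule afterwards. By the previous paragraph, the mean of $\phi$ of its total is nonincreasing in $t$. Comparing $t=T$ with $t=0$ gives $a_{ij}\cx\mathrm{CP}(p\nu)$. The claim about the type follows from (a) and \eqref{eq:cp}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
For $k=2$ or $w=0$, \eqref{eq:mom} is immediate. Otherwise take $\lambda=\min\{\sqrt{k/w},1/b\}$ and use $|x|^k/k!\le2(\cosh x-1)$:
\[
\E|X|^k\le2k!\,\lambda^{-k}(e^{w\lambda^2}-1)\le2k!\,e^kw\lambda^{2-k}\le w(Ck/\lambda)^{k-2}.
\]
This proves \eqref{eq:mom}.

For the matrix bound, with either choice of $s$, there is an absolute constant $C_0\ge1$ such that
\begin{equation}\label{eq:subg}
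\E|X_{ij}|^k\le w_{ij}(C_0s\sqrt k)^{k-2}\qquad(2\le k\le2q).
\end{equation}
For the first choice, use $bk\le b\sqrt{2qk}$. For the second, use also $\E|X_{ij}|^k\le w_{ij}(b')^{k-2}$ and $\min\{b',bk\}\le\sqrt{bb'k}$.

We now follow the comparison method of \citet{BvH}, with a skewed reference variable as in \citet{LvHY}. Let $\xi$ be the positive part of a standard Gaussian variable, standardized to mean $0$ and variance $1$. Then $\xi_-^2\le1/(\pi-1)<1/2$. For $k\ge2$ we thus have $\E\xi_+^k\ge(\E\xi_+^2)^{k/2}\ge2^{-k/2}$, and hence $\E\xi^k\ge(1-\frac2{\pi-1})\E\xi_+^k$. As $\xi$ has a Gaussian upper tail, there is $c_1\in(0,1]$ such that $\E\xi^k\ge(c_1\sqrt k)^{k-2}$ for all $k\ge2$.

Assume $\sigma>0$ and rescale $X$ so that $C_0s=c_1$. Then $w_{ij}\le1$, and \eqref{eq:subg} gives
\[
|\E X_{ij}^k|\le w_{ij}\,\E\xi^k\qquad(1\le k\le2q).
\]
Let $W$ be symmetric of size $r=\lceil\sigma^2\rceil+q$, with independent copies of $\xi$ on and above the diagonal.

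Expand $\E\tr X^{2q}$ and $\E\tr W^{2q}$ over closed walks, and group together the walks that differ by a relabelling of the vertices. Consider a class with $v$ vertices and edge multiplicities $k_e$. It contributes only if all $k_e\ge2$, and then $v\le q+1$. For $X$, keep the factors $w_e$ along a spanning tree, bound the others by $1$, and sum over the labels starting from the leaves. The contribution is at most $n\sigma^{2(v-1)}\prod_e\E\xi^{k_e}$. For $W$, the contribution is
\[
r(r-1)\cdots(r-v+1)\prod_e\E\xi^{k_e}\ge r\sigma^{2(v-1)}\prod_e\E\xi^{k_e}.
\]
Therefore $\E\|X\|^{2q}\le(n/r)\,\E\tr W^{2q}\le n\,\E\|W\|^{2q}$.

By \citet{BaiYin}, $\|W\|/\sqrt r\to2$ almost surely for Wigner matrices whose i.i.d.\ entries have mean $0$, variance $1$ and finite fourth moment. So the median of $\|W\|$ is at most $(2+\eps)\sqrt r+C_\eps$ for all $r$. Also, $\|W\|$ is a $C$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives $\|W\|_{L_{2q}}\le(2+\eps)\sigma+C_\eps\sqrt q$. Undoing the scaling proves the lemma.
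\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
\textbf{Step 1: orientation.}
Let $Y$ have $n^2$ independent entries $Y_{ij}\sim\mathrm{CP}(p_{ij}\nu/2)$. Then $A\cx Y+Y^\top$ by Lemma~\ref{lem:entry}(c). On the diagonal, this uses that the sum of two independent copies of $Y_{ii}$ is $\cx2Y_{ii}$. Define
\[
F(Y)=\sum_{i,j}Y_{ij}(E_{ij}-\bar E_i).
\]
Since $\Psi(E_{ij})=E_{ij}-\frac12(\bar E_i+\bar E_j)$, we have $\Psi(Y+Y^\top)=\frac12\{F(Y)+F(Y^\top)\}$. The matrices $Y$ and $Y^\top$ have the same law, so
\[
\Psi(A)\cx F(Y).
\]
Generate row $i$ of $Y$ from a Poisson process of \emph{weights} $x_{ik}$ with intensity $d_i\nu/2$, each sent to an independent \emph{target} $J_{ik}\sim\mu_i$. Then
\[
F(Y)=\sum_{i,k}x_{ik}(E_{iJ_{ik}}-\bar E_i).
\]
Given the weights, these summands are independent and centered. Put $h=\tau/\eps^2$, and split $F(Y)=F_>+F_\le$ according to whether $x_{ik}>h$.

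\medskip\noindent\textbf{Step 2: large weights.}
Let $Z=\sum_{x_{ik}>h}x_{ik}E_{iJ_{ik}}$. Then $F_>=Z-\E[Z\mid\text{weights}]$, so
\[
\|\Omega F_>\Omega\|_{L_{2q}}\le2\|\Omega(Z-\E Z)\Omega\|_{L_{2q}}.
\]
By Lemma~\ref{lem:entry}(a), for $k\ge2$,
\[
\int_{x>h}x^k\,d\nu\le h^{-1}\int x^{k+1}\,d\nu\le C\eps^2T\tau(Ck\tau)^{k-2}.
\]
Hence $Z-\E Z$ has independent entries of types $(C\eps^2T\tau p_{ij},C\tau)$. Lemma~\ref{lem:norm} and \eqref{eq:weights} give
\begin{equation}\label{eq:large}
\|\Omega F_>\Omega\|_{L_{2q}}\le Cn^{1/(2q)}\big\{\eps\sqrt{T\tau\dmin}+\sqrt{T\tau p_*q}+\tau q\big\}.
\end{equation}

\noindent\textbf{Step 3: restoring independence of the entries.}
Let $m=\lceil\eps^{-2}\rceil$. Let $J_1,J_2,\dots$ be i.i.d.\ with law $\mu_i$, and let $\Pi\sim\mathrm{Poisson}(m)$ be independent of them. The counts $\Pi_j=\#\{k\le\Pi:J_k=j\}$ are independent Poisson variables with means $m\mu_i(j)$. We claim that
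\begin{equation}\label{eq:depois}
(1-\eps)\sum_{k\le m}(E_{iJ_k}-\bar E_i)\cx\sum_j\big(\Pi_j-m\mu_i(j)\big)E_{ij}.
\end{equation}
The right side equals $\sum_{k\le\Pi}(E_{iJ_k}-\bar E_i)+(\Pi-m)\bar E_i$. Its conditional mean given $J_1,\dots,J_m$ is $\sum_{k\le m}\P(\Pi\ge k)(E_{iJ_k}-\bar E_i)$. Averaging over the orderings of $J_1,\dots,J_m$ replaces every coefficient by
\[
\frac{\E(\Pi\wedge m)}m=1-\frac{\E|\Pi-m|}{2m}\ge1-\eps .
\]
Jensen's inequality now gives \eqref{eq:depois}.

\medskip\noindent\textbf{Step 4: small weights.}
Condition on the weights. In each row, list the weights not exceeding $h$ in decreasing order and cut the list into blocks of length $m$. Pad the last block with zero weights that have independent targets. Let $\hat x_{ib}$ be the largest weight in block $b$ of row $i$.

Raising every weight to the maximum of its block increases $F_\le$ in the convex order. Applying \eqref{eq:depois} to each block then gives, conditionally,
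\[
(1-\eps)F_\le\cx\hat Y+\hat Y^\top,\qquad
\hat Y_{ij}=\sum_b\hat x_{ib}\big(\Pi_{ibj}-m\mu_i(j)\big),
\]
with independent $\Pi_{ibj}\sim\mathrm{Poisson}(m\mu_i(j))$.

Let $v_i=\sum_kx_{ik}^2\one\{x_{ik}\le h\}$. The maximum of a block is at most every weight of the preceding block, so $m\sum_b\hat x_{ib}^2\le v_i+mh^2$. Put
\[
R=\max_i\frac{2(v_i+mh^2)}{T\tau d_i}.
\]
Then $\hat Y_{ij}$ is a centered compound Poisson variable with variance at most $RT\tau p_{ij}/2$ and jumps at most $h$. By \eqref{eq:cp}, the entries of $\hat Y+\hat Y^\top$ have types $((1+\one\{i=j\})RT\tau p_{ij},Ch)$. Lemma~\ref{lem:norm} and \eqref{eq:weights} bound the conditional $L_{2q}$ norm of $(1-\eps)\Omega F_\le\Omega$ by
\begin{equation}\label{eq:small}
n^{1/(2q)}\Big\{(2+\eps)\sqrt{RT\tau(\dmin+p_*)}+C_\eps\big(\sqrt{RT\tau p_*q}+\tau q\big)\Big\}.
\end{equation}

It remains to integrate over the weights. For $0\le\lambda\le\eps/h^2$,
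\[
\log\E e^{\lambda v_i}=\frac{d_i}2\int_{x\le h}(e^{\lambda x^2}-1)\,d\nu\le(1+\eps)\lambda\,\frac{T\tau d_i}2 .
\]
So \eqref{eq:max} applies to the variables $2v_i/(T\tau d_i)$, with $a=1+\eps$ and exponential parameter $\eps^5N\dmin/2\ge q/(2\eps^2)$. Also $2mh^2/(T\tau d_i)\le4\eps^{-6}/(N\dmin)\le4\eps$. Hence $\|\sqrt R\|_{L_{2q}}^2=\|R\|_{L_q}\le1+C\eps$. Integrating \eqref{eq:small} and adding \eqref{eq:large} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Put
\[
\eta=\frac{1-\rho}{24},\qquad h_t=(1-\eta\beta)^{(1-t)_+},\qquad
\Lambda=\alpha I+\beta\Gamma,\qquad Q=\sum_{k\ge0}\Gamma^k .
\]
Order the \emph{sites} $z=(t,e)$, $t_0\le t\le T$, first by time and then by edge. Write $\xi_z=A^{(t)}_e$, and let $r_z$ be the conditional probability that $\xi_z=1$ given the earlier sites.

\medskip\noindent\textbf{Step 1: martingale increments.}
The Doob decomposition of $A$ is
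\[
A-\bar A=\sum_z(\xi_z-r_z)H_z .
\]
Here $H_z\in\mathbb R^{\cE}$ is the difference between the means of $A$ when the history before $z$ is continued with $\xi_z=1$ and with $\xi_z=0$.

Couple the two continuations through common uniform variables. At time $t$ they differ only at $e$. By induction, their vector of disagreement probabilities at time $s\ge t$ is at most the column $(\Lambda^{s-t})_{\cdot e}$. Thus
\[
|H_z|\le\sum_{s=t\vee1}^T(\Lambda^{s-t})_{\cdot e}.
\]
Entrywise, $\Lambda^k\le Q$ by the binomial theorem, and $\sum_k\Lambda^k=Q/\beta$. The column sums of $\Lambda^k$ are at most $(1-\beta(1-\rho))^k$. Therefore $|H_z|\le\tau_0Q_{\cdot e}$ and $\|H_z\|_1\le h_t\tau_0/(1-\rho)$. By Cauchy--Schwarz, in the semidefinite order on $\mathbb R^{\cE}$,
\begin{equation}\label{eq:diag}
H_zH_z^\top\preceq\|H_z\|_1\diag(|H_z|)\preceq\Sigma_z:=\frac{\tau_0^2h_t}{1-\rho}\diag(Q_{\cdot e}).
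\end{equation}
The matrix $\Sigma_z$ is diagonal and deterministic.

\medskip\noindent\textbf{Step 2: partial symmetrization.}
Attach to each site two uniform variables $U_z^+,U_z^-$ on $[0,1]$, a mark $\chi_z\sim\mathrm{Bernoulli}(\eta)$, and a uniform sign $\sigma_z$, all independent. Let $\mathcal G$ be generated by all these variables except the signs. Set $U_z=U_z^{\sigma_z}$ if $\chi_z=1$ and $U_z=U_z^+$ otherwise. Let $U'_z$ be the other uniform variable. Then the $U_z,U'_z,\chi_z$ are again independent, and $U_z,U'_z$ are uniform.

Construct the process by $\xi_z=\one\{U_z\le r_z\}$, and put $\xi'_z=\one\{U'_z\le r_z\}$. Conditioning on all the $U_z$ shows that
\begin{equation}\label{eq:sym}
A-\bar A\cx\frac1\eta\sum_z\chi_z(\xi_z-\xi'_z)H_z=\frac1\eta\sum_z\sigma_zb_zH_z,
\end{equation}
where $b_z=\chi_z(\one\{U_z^+\le r_z\}-\one\{U_z^-\le r_z\})$. Both $b_z$ and $H_z$ are determined by $\mathcal G$ and the signs before $z$.

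\medskip\noindent\textbf{Step 3: a dominating process that ignores the signs.}
Set $Y^{(t_0-1)}=0$, $\beta_{t_0}=1$, and $\beta_t=\beta$ for $t>t_0$. For $z=(t,e)$, write $y=Y^{(t-1)}$ and $k_z=\beta_t(\mathbf p+\Gamma y)_e$. Let $\underline U_z=U_z^+\wedge U_z^-$ if $\chi_z=1$, and $\underline U_z=U_z^+$ otherwise. Define
\begin{align*}
Y^{(t)}_e&=\one\{\underline U_z\le\alpha y_e+k_z\},\\
\iota^{(t)}_e&=\chi_z\one\big\{U_z^+\wedge U_z^-\le k_z\ \text{ or }\ (y_e=1\text{ and }U_z^+\vee U_z^->\alpha)\big\}.
\end{align*}
These variables are $\mathcal G$-measurable.

Since $\pi^{(t)}(x)\le\mathbf p+\Gamma x$ and $\underline U_z\le U_z$, induction gives $A^{(t)}\le Y^{(t)}$. If $t=t_0$ or $A^{(t-1)}_e=0$, then $r_z\le k_z$. Otherwise $y_e=1$ and $r_z\ge\alpha$. In both cases $|b_z|\le\iota^{(t)}_e$.

A uniform sign is $\cx\sqrt{\pi/2}\,g$ for a standard Gaussian $g$, as one sees by conditioning on the sign of $g$. Given $\mathcal G$ and the earlier signs, \eqref{eq:diag} therefore yields
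\[
\sigma_zb_zH_z\cx\mathcal N\big(0,\tfrac\pi2\iota^{(t)}_e\Sigma_z\big).
\]
The law on the right depends only on $\mathcal G$. We may thus condition on $\mathcal G$ and replace the terms of \eqref{eq:sym} by independent Gaussian vectors, one at a time, from the last site to the first. The resulting covariance is diagonal. This proves the comparison in the lemma, with
\[
V=c_*Q\sum_th_t\iota^{(t)},\qquad c_*=\frac{\pi\tau_0^2}{2\eta^2(1-\rho)\tau^2}\le C_\rho .
\]

\noindent\textbf{Step 4: exponential moments of $V$.}
Fix $z=(t,e)$, condition on the variables attached to earlier times, and put $\zeta=\iota^{(t)}_e+Y^{(t)}_e-y_e\in\{-1,0,1,2\}$. From the definitions,
\[
\E\zeta_+\le2\eta(k_z+\beta y_e)+(1+\eta)k_z(1-y_e),\qquad
\E\zeta_-\ge(1-\eta)(\beta-k_z)y_e .
\]
The second bound counts the event that $y_e=1$, $\chi_z=0$ and $U_z^+>\alpha+k_z$. For $0\le u\le\eta$ we have $e^{u\zeta}\le1+u\{(1+2\eta)\zeta_+-(1-\eta)\zeta_-\}$. Considering $y_e=0$ and $y_e=1$ in turn, we obtain
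\begin{equation}\label{eq:onestep}
\log\E e^{u\zeta}\le u\big\{(1+6\eta)k_z-(1-5\eta)\beta y_e\big\}.
\end{equation}

Let $\rho'=(1+\rho)/2$, and let $w\in[0,\eta]^{\cE}$ satisfy $\Gamma^\top w\le\rho'w$. Our choice of $\eta$ ensures that $1-5\eta-(1+6\eta)\rho'\ge\eta$. The sites at time $t$ are conditionally independent, so summing \eqref{eq:onestep} over $e$ with $u=h_tw_e$ gives
\[
\log\E\big[e^{h_tw\cdot(\iota^{(t)}+Y^{(t)})}\mid\text{past}\big]
\le h_t(1-\eta\beta)\,w\cdot Y^{(t-1)}+2h_t\beta_t\,w\cdot\mathbf p .
\]
Since $h_t(1-\eta\beta)\le h_{t-1}$, this can be iterated backwards from $t=T$ to $t=t_0$. The result is
\begin{equation}\label{eq:iota}
\log\E\exp\Big(w\cdot\sum_th_t\iota^{(t)}\Big)\le2\,w\cdot\mathbf p\sum_th_t\beta_t
\le2\Big(1+\beta T+\frac1\eta\Big)w\cdot\mathbf p\le C_\rho N\,w\cdot\mathbf p .
\end{equation}

Given $\lambda\ge0$, take $w=c_*\sum_{k\ge0}(\Gamma^\top/\rho')^kQ^\top\lambda$. Then $w\ge c_*Q^\top\lambda$ and $\Gamma^\top w\le\rho'w$. For $x\ge0$, the two conditions on $\Gamma$ give $\|\Gamma^\top x\|_\infty\le\rho\|x\|_\infty$ and $(\Gamma^\top x)\cdot\mathbf p\le\rho\,x\cdot\mathbf p$. Hence $\|w\|_\infty\le C_\rho\|\lambda\|_\infty$ and $w\cdot\mathbf p\le C_\rho\,\lambda\cdot\mathbf p$. If $\|\lambda\|_\infty\le\eta/C_\rho$, then \eqref{eq:iota} applies and gives the required bound.
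\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deg}]
Constants in this proof may depend on $\rho$ and $\kappa$. Induction on $t$ gives $\E A^{(t)}\le\mathbf p/(1-\rho)$. So the numbers $f_j(i)=\bar a_{ij}/\bar D_{jj}$ satisfy $\sum_if_j(i)=1$ and $f_j(i)\le Cp_{ij}/d_j$. By Cauchy--Schwarz, $(\bar Mx)_i^2\le\sum_jf_j(i)x_j^2$ for every vector $x$. Hence
\[
\|\Delta\bar M\|\le\max_j\Phi_j,\qquad\Phi_j=\Big(\sum_if_j(i)\Delta_{ii}^2\Big)^{1/2}.
\]

Both $\|\Delta\|$ and $\max_j\Phi_j$ are seminorms of $A-\bar A$. To bound their $L_{2q}$ norms with $q=\lceil\ell\rceil$, we may therefore replace $A-\bar A$ by the Gaussian matrix of Lemma~\ref{lem:gauss}. Put $R=\max_i\sum_jV_{ij}/(Nd_i)$. By \eqref{eq:V} and $N\dmin\ge\ell$, we have $\|R\|_{L_q}\le C$.

Given $V$, the vector $(\Delta_{ii})_i$ is now centered Gaussian. Because $(x_i+x_j)^2\le2x_i^2+2x_j^2$, its covariance is at most $(CR/N)\diag(1/d_i)$. So the conditional $L_{2q}$ norm of $\Delta_{ii}$ is at most $C\sqrt{Rq/(N\dmin)}$.

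Further, $\Phi_j$ is the length of a Gaussian vector whose covariance has trace at most $CR/(N\dmin)$ and, by \eqref{eq:weights}, norm at most $CRp_*/(N\dmin^2)$. By Gaussian concentration, its conditional $L_{2q}$ norm is at most
\[
C\sqrt R\,\frac{\sqrt{\dmin}+\sqrt{p_*q}}{\sqrt N\,\dmin}.
\]
Taking a maximum over $n$ indices costs a factor $n^{1/(2q)}\le\sqrt e$. Integrate over $V$ and apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comm}]
As in \citet{CCMNB}, we use the following consequence of \citet[Lemmas 5.1 and 5.3]{LeiRinaldo}. Let $\bar H=ZB'Z^\top$ be symmetric of rank $K$, with smallest nonzero singular value $\gamma$. Then spectral clustering of a symmetric matrix $H$ misclassifies a fraction at most $CK\|H-\bar H\|^2/\gamma^2$ of the vertices. Apply this to the pairs $(A,TP)$ and $(I-\cL,I-\bar\cL)$, and insert Theorem~\ref{thm:main}.
\end{proof}

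\begin{proof}[Proof of Theorem~\ref{thm:cp}]
The process satisfies Definition~\ref{def:inter} with $\Gamma=0$ and baseline $P_0\vee P_1$. By Lemma~\ref{lem:entry}(b), the correlation time of any shorter window is at most $4\tau$. Theorem~\ref{thm:inter}(A) and a union bound show that, with probability at least $1-T\delta$, every partial sum $\sum_{s=1}^tA^{(s)}$ lies within
\[
u=C\sqrt{T\tau}\,(\sqrt{\dmax}+\sqrt{\theta\ell})
\]
of its mean.

The means are $\E A^{(s)}=P_1+\alpha^{(s-t_*)_+}(P_0-P_1)$, and $\sum_{s=t_*+1}^T\alpha^{s-t_*}\le\tau_0\le2\tau$. So the CUSUM statistic at $t$ differs by at most $2u+4\tau\|P_0-P_1\|$ from $\varphi(t)\|P_0-P_1\|$, where $\varphi(t)=(t\wedge t_*)-tt_*/T$. Finally,
\[
\varphi(t_*)-\varphi(t)\ge|t-t_*|\min\{t_*,T-t_*\}/T .
\]
Comparing the statistic at $\hat t$ and at $t_*$ proves the claim.
\end{proof}

\end{document}
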